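# ON THE LIMITS OF TRACTABLE ROBUST POLE PLACEMENT IN LMI REGIONS UNDER INTERVAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider placing the poles of an interval plant in an LMI region of order $k$ by state feedback. Let $R_*$ be the supremum of the perturbation levels at which the closed-loop instances can be given a common Lyapunov-type certificate. Ben-Tal and Nemirovski constructed a semidefinite lower bound on $R_*$ which is tight within a factor $\vartheta(2k)=O(\sqrt k)$. We show that, for $k$ divisible by 4 and in the worst case over regions of order $k$, this factor cannot be improved by more than $\sqrt2$. This holds unconditionally for their bound and, unless P = NP, for every polynomial time estimate of $R_*$. The poles themselves can nevertheless be placed with a loss independent of the region. For rational data, if a normalized certificate of norm at most $M$ exists at level $(2+\epsilon)\rho$, we find a feedback placing the poles at level $\rho$, in time polynomial in the input length, $\log M$ and $1/\epsilon$. Unless P = NP, the constant 2 is the best possible, already for a fixed sector.

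**Key words.** Robust pole placement, LMI regions, interval uncertainty, Matrix Cube Theorem, hardness of approximation

**AMS subject classifications.** 90C22, 93B55, 93D09, 68Q17

## 1. Introduction.

The subject of this paper is the following problem.

> PolePlace: *Given an LMI region of order $k$,*
> $$\mathcal H=\{z\in\mathbf C: f(z)\equiv P+zQ+\bar zQ^T\prec0\},\qquad P=P^T,\ Q\in\mathbf R^{k\times k},$$
> *and an interval plant with $n$ states,*
> $$\mathcal U_\rho=\{[A,B]: |A_{ij}-A^*_{ij}|\le\rho C_{ij},\ |B_{ij}-B^*_{ij}|\le\rho D_{ij}\ \ \forall i,j\},$$
> *find a feedback $K$ such that the spectrum of $A+BK$ lies in $\mathcal H$ for all $[A,B]\in\mathcal U_\rho$.*

When $B$ is absent, we call $\mathcal U_\rho$ an *interval matrix*. A basic example of a region is the sector of half-angle $\theta\in(0,\frac\pi2)$ around the negative real axis, given by
$$P=0,\qquad Q=\begin{pmatrix}\sin\theta&-\cos\theta\\ \cos\theta&\sin\theta\end{pmatrix}.\tag{1}$$

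Put $\mathcal N[T]=Q\otimes T+Q^T\otimes T^T$ and $\mathcal M[X,A]=P\otimes X+\mathcal N[AX]$. A matrix $X\succ0$ with $\mathcal M[X,A]\prec0$ is called a *certificate* for $A$. One exists exactly when the spectrum of $A$ lies in $\mathcal H$ [4]. In the variables $X$ and $Z=KX$, the search for a feedback with a normalized certificate common to all instances reads
$$X\succeq I,\qquad P\otimes X+\mathcal N[AX+BZ]\preceq-I\quad\forall[A,B]\in\mathcal U_\rho.\tag{$\mathcal I[\rho]$}$$
Number the uncertain entries by $\ell=1,\dots,L$. Then
$$AX+BZ=Y+\sum_\ell u_\ell a_\ell b_\ell^T,\qquad Y=A^*X+B^*Z,\qquad\|u\|_\infty\le\rho,$$
where $(a_\ell,b_\ell)$ is $(C_{ij}e_i,Xe_j)$ or $(D_{ij}e_i,Z^Te_j)$. Ben-Tal and Nemirovski [2, Section 3.3] approximate $(\mathcal I[\rho])$ by the explicit system
$$X\succeq I,\qquad X_\ell\succeq\pm\mathcal N[a_\ell b_\ell^T],\qquad P\otimes X+\mathcal N[Y]+\rho\sum_\ell X_\ell\preceq-I.\tag{$\mathcal{II}[\rho]$}$$
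Let $R_*$ and $\rho_*$ be the suprema of the levels at which $(\mathcal I[\rho])$ and $(\mathcal{II}[\rho])$, respectively, are solvable. If $(\mathcal I[0])$ is solvable, then by [2, Theorem 3.4]
$$\rho_*\le R_*\le\vartheta(2k)\rho_*,\tag{2}$$
where $\vartheta$ is the function of the Matrix Cube Theorem, recalled below.

To our knowledge, (2) is the best guarantee available for general LMI regions. Other sufficient conditions, such as those of [5, 14], are designed for norm-bounded or polytopic uncertainty and come with no such bound. On the negative side, exact robust stability analysis of interval matrices is NP-hard [13]. Combining [3] with [2, Section 4] shows that the factor $\frac\pi2$ for matrix cubes with edges of rank 2 is NP-hard to beat. Helton, Klep, McCullough and Schweighofer [11] proved that $\vartheta$ is sharp for general matrix cubes. Their examples do not settle the sharpness of (2): here all edges are built from a single matrix $Q$, and the approximation is free to choose $X$.

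Our main results are as follows.

> (A) *For every LMI region with rational data, PolePlace at level $\rho$ can be solved whenever $(\mathcal I[(2+\epsilon)\rho])$ has a solution of norm at most $M$, in time polynomial in the input length, $\log M$ and $1/\epsilon$.*
>
> (B) *For every sector (1), the supremum of $R_*/\rho_*$ is exactly 2. For every fixed sector with rational $\tan\theta$, the factor $2+\epsilon$ in* (A) *cannot be replaced by a constant less than 2, unless* P = NP.
>
> (C) *If $k$ is divisible by 4 and $1<\tau<\vartheta(k)$, there is a region of order $k$, as close to the unit disk as we wish, for which $R_*/\rho_*$ can be at least $\tau$. For this region it is NP-hard to distinguish $R_*\le1$ from $R_*\ge\tau$.*

Thus the loss of order $\sqrt k$ in (2) is unavoidable as long as one asks for a common certificate. If one asks only for the location of the poles, the threshold is 2.

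Section 2 proves (A). Section 3 develops a construction of interval matrices, which is applied in Section 4 to obtain (B) and in Section 5 to obtain (C).

We use two known facts about $\vartheta$. The *Matrix Cube Theorem* [2, Theorem 2.1] says the following. Let $B^0,\dots,B^L$ be real symmetric matrices, with $B^1,\dots,B^L$ of rank at most $\mu$. If $B^0+\sum_\ell u_\ell B^\ell\succeq0$ whenever $\|u\|_\infty\le\vartheta(\mu)\rho$, then there exist $X_\ell\succeq\pm B^\ell$ with $\rho\sum_\ell X_\ell\preceq B^0$. Next, by [11, Theorem 1.2],
$$\vartheta(2m)=\frac{\sqrt\pi\,\Gamma(1+\frac m2)}{\Gamma(\frac{1+m}2)}=\frac m{\mathbf E|g^Th|},\tag{3}$$
where $g,h$ are independent standard Gaussian vectors in $\mathbf R^m$. Since $\mathbf E|g^Th|=\sqrt{2/\pi}\,\mathbf E\|h\|_2$, it follows that
$$\vartheta(4)=2,\qquad\vartheta(2m)\ge\sqrt{\pi m/2},\qquad\vartheta(4m)\le\sqrt2\,\vartheta(2m).\tag{4}$$
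Throughout, $\|\cdot\|_2$ is the Euclidean (for matrices, Frobenius) norm and $\|\cdot\|$ is the operator norm. Except in the nominal data $A^*,B^*$, a superscript star denotes the conjugate transpose.

## 2. Pole placement within the factor $2+\epsilon$.

Here is the precise form of (A).

**THEOREM 2.1.** *There is an algorithm which, given rational $P,Q,A^*,B^*,C,D$ and rational $\rho>0$, $\epsilon\in(0,1]$, $M\ge1$, does one of the following in time polynomial in the bit length of the input and in $1/\epsilon$:*

(a) *returns a rational feedback solving* PolePlace *at level $\rho$;*

(b) *correctly reports that $(\mathcal I[(2+\epsilon)\rho])$ has no solution $y=(X,Z)$ with $\|y\|_2\le M$.*

We test numerical ranges against half-planes, which is a classical device (cf. [12]). Each half-plane costs only the factor $\vartheta(4)$. The difficulty is that there are infinitely many half-planes, and the spectrum may be exponentially close to a curved boundary. We show that for each candidate $y$, a polynomial number of half-planes adapted to $y$ suffices.

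*Proof.* We may assume $L\ge1$, adding a zero term if necessary.

$1^0$. Let $\mathcal V\subset\mathbf R\times\mathbf C$ be the convex hull of the points $(v^*Pv,v^*Qv)$, where $v$ runs through the unit sphere of $\mathbf C^k$. For $c=(p,q)$ define the Hermitian matrices
$$N_c=-(pX+qY+\bar qY^T),\qquad E_{c,\ell}=q\,a_\ell b_\ell^T+\bar q\,b_\ell a_\ell^T.$$
They are real-linear in $c$ and in $y$. When $N_c\succ0$, put
$$g(c)=\max_{0\ne\xi\in\mathbf C^n}\frac{\sum_\ell|\xi^*E_{c,\ell}\xi|}{\xi^*N_c\xi}.$$
We claim that $K=ZX^{-1}$ solves PolePlace at level $\rho$, provided that
$$X\succ0,\qquad N_c\succ0\ \text{ and }\ \rho g(c)<1\quad\forall c\in\mathcal V.\tag{5}$$
Indeed, let $[A,B]\in\mathcal U_\rho$ and $\xi^*(A+BK)=z\xi^*$ with $\xi\neq0$. For the corresponding $u$ and every $c\in\mathcal V$,
$$(p+qz+\bar q\bar z)\,\xi^*X\xi=\xi^*\Big(-N_c+\sum_\ell u_\ell E_{c,\ell}\Big)\xi<0.$$
Hence $v^*f(z)v<0$ for all unit $v$, that is, $z\in\mathcal H$.

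$2^0$. Let $\rho'=(1+\frac\epsilon2)\rho$. Let $\mathcal Y$ be the convex set of those $y$ for which
$$\|y\|_2\le5M,\qquad X\succeq I,\qquad P\otimes X+\mathcal N[AX+BZ]\preceq-3I\quad\forall[A,B]\in\mathcal U_{2\rho'}.$$
With Hermitian variables $U,W_\ell$, set
$$\phi_c(y)=\max\Big\{\rho'\sum_\ell\operatorname{Tr}(W_\ell E_{c,\ell})-\operatorname{Tr}(UN_c):\ U\succeq\pm W_\ell,\ \operatorname{Tr}U=1\Big\}.\tag{6}$$
Taking $U=\xi\xi^*$ and $W_\ell=\pm U$, we see that $\phi_c(y)<0$ implies $N_c\succ0$ and $\rho'g(c)<1$. In the other direction,
$$\phi_c(y)\le-3\qquad\forall y\in\mathcal Y,\ c\in\mathcal V.\tag{7}$$
To see this, compress the last inequality defining $\mathcal Y$ by $v\otimes I$ and take convex combinations. We get $N_c-3I-\sum_\ell u_\ell E_{c,\ell}\succeq0$ for $\|u\|_\infty\le2\rho'$. As real operators on $\mathbf C^n$, the $E_{c,\ell}$ have rank at most 4. Since $\vartheta(4)=2$, the Matrix Cube Theorem gives $T_\ell\succeq\pm E_{c,\ell}$ with $\rho'\sum_\ell T_\ell\preceq N_c-3I$. Averaging $T_\ell$ with its conjugate under multiplication by $\mathrm i$ makes it Hermitian. Finally, $U\succeq\pm W_\ell$ and $T_\ell\succeq\pm E_{c,\ell}$ imply $\operatorname{Tr}(W_\ell E_{c,\ell})\le\operatorname{Tr}(UT_\ell)$, and (7) follows.

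$3^0$. The next statement reduces (5) to finitely many $c$.

**LEMMA 2.2.** *Given a rational $y$ with $P\otimes X+\mathcal N[Y]\prec0$, one can compute, in time polynomial in the bit lengths and in $1/\epsilon$, a finite set $\mathcal S\subset\mathcal V$ of algebraic points with the following property. If $\rho'g\le1$ on $\mathcal S$, then $\rho g<1$ on $\mathcal V$.*

*Proof.* We have $N_c\succ0$ on $\mathcal V$. Let $d_i(c)$ be the leading principal minors of $N_c$, with $d_0=1$. Let $t_i(c)\in\mathbf C^n$ be the last column of the adjugate of the leading $i\times i$ block, padded with zeros. Then $t_i^*N_ct_j=0$ for $i\ne j$, and $t_i^*N_ct_i=d_{i-1}d_i$. In the resulting $N_c$-orthonormal basis, the form $E_{c,\ell}$ has the matrix
$$(\widehat E_\ell)_{ij}=\frac{t_i^*E_{c,\ell}t_j}{\sqrt{d_{i-1}d_id_{j-1}d_j}}.$$
Collect the real and imaginary parts of all these entries in a vector $e(c)$. Then $g(c)=\max_{\|\zeta\|_2=1}\sum_\ell|\zeta^*\widehat E_\ell\zeta|$ is a fixed norm of $e(c)$, and this norm lies between $\|\cdot\|_\infty$ and $2nL\|\cdot\|_\infty$.

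Put $j_0=\lceil7nL/\epsilon\rceil$ and $h=1/(\rho j_0)$. The *type* of $c$ is the list of signs of the numbers $e_s(c)-jh$, over all coordinates $s$ and all integers $|j|\le j_0$. Let $\mathcal S$ contain a point of each type occurring in $\mathcal V$. Suppose that $c\in\mathcal V$ has the type of $c'\in\mathcal S$ and that $\rho'g(c')\le1$. Then $\|e(c')\|_\infty<j_0h$, whence $\|e(c)-e(c')\|_\infty\le h$ and
$$\rho g(c)\le\frac2{2+\epsilon}+\frac{2\epsilon}7<1.$$

It remains to compute $\mathcal S$. Each $e_s$ has the form $w_1/\sqrt{w_2}$, where $w_1,w_2$ are polynomials of degree $O(n)$ in three real variables, computable by interpolation. The sign of $e_s-jh$ is determined by the signs of $w_1$ and $w_1^2-j^2h^2w_2$. Further, by the separation theorem, $(p,q)\in\mathcal V$ if and only if
$$\forall(s,z,\lambda)\in\mathbf R\times\mathbf C\times\mathbf R:\quad\lambda I-sP-zQ-\bar zQ^T\succeq0\ \Rightarrow\ sp+zq+\bar z\bar q\le\lambda.$$
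The semidefiniteness here is a sign condition on the coefficients of a characteristic polynomial. Thus we have polynomially many polynomials, of polynomial degree and bit length, in seven real variables altogether. For a fixed number of variables, quantifier elimination takes polynomial time, and so does finding an algebraic point in every realizable sign condition [1, Chapters 11, 13, 14]. □

$4^0$. We apply the central-cut ellipsoid method [9, Theorem 3.2.1] to $\mathcal Y$. At a rational query point $y$, first check whether $\|y\|_2\le5M$, $X\succeq I$ and $P\otimes X+\mathcal N[Y]\preceq-3I$. A violation yields a separating hyperplane.

Otherwise compute $\mathcal S$. For each $c\in\mathcal S$, replace $c$ by a rational point so close that the objective in (6) changes by at most $\frac12$, for all feasible $(U,W_\ell)$ and all design vectors of norm at most $5M$. Polynomially many bits suffice. The feasible set of (6) has polynomial diameter and contains, within its affine hull, a ball of radius $\frac1{2n}$ around $(I/n,0)$. We can therefore find in polynomial time a rational feasible point which is optimal for the rounded problem within $\frac12$ [9]. The objective at this point is a rational linear function $\psi_c$ of the design vector, and by (7)
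$$\psi_c\le-\tfrac52\ \text{ on }\mathcal Y,\qquad\psi_c(y)\ge\phi_c(y)-1.$$
If $\psi_c(y)>-2$ for some $c\in\mathcal S$, we have separated $y$ from $\mathcal Y$. If not, then $\phi_c(y)<0$ on $\mathcal S$. By Lemma 2.2, (5) holds, and we stop with outcome (a).

If $(\mathcal I[2\rho'])$ has a solution $y^\circ$ with $\|y^\circ\|_2\le M$, then $\mathcal Y$ contains a ball around $4y^\circ$ of radius $2^{-\mathrm{poly}}$, with an explicit polynomial in the input length. Hence, if outcome (a) has not occurred after polynomially many steps, the report (b) is correct. □

## 3. Interval matrices generated by subspaces.

For an $n\times k$ matrix $\Xi$, the value of the quadratic form $-\mathcal M[X,A]$ at the vector of stacked columns of $\Xi$ is
$$F(X,A;\Xi)=-\operatorname{Tr}(\Xi^TX\Xi P)-2\operatorname{Tr}(\Xi^TAX\Xi Q^T).$$
We work with pairs of the form
$$P=-(G+S^TGS),\qquad Q=GS,\tag{8}$$
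where $S$ is orthogonal and $G\succeq0$. Direct expansion gives
$$-f(z)=(S-\bar zI)^*G(S-\bar zI)+(1-|z|^2)G,\tag{9}$$
$$F(I,A;\Xi)=\|(\Xi S^T-A^T\Xi)G^{1/2}\|_2^2+\operatorname{Tr}\big(G\,\Xi^T(I-AA^T)\Xi\big).\tag{10}$$

### 3.1. The construction.

Write $\pi_E$ for the orthoprojector onto a subspace $E$. A *seed* consists of:

- an orthogonal decomposition $\mathbf R^k=E_1\oplus\dots\oplus E_r$ into subspaces of dimension $m$, indexed modulo $r$;
- orthogonal matrices $S,O$, a matrix $G\succ0$ and a number $\beta>0$;
- finite sets $\Omega_i\subset E_i$ of unit vectors.

With $P,Q$ given by (8), we require the following.

(S1) $S$ preserves each $E_i$ and has $k$ distinct nonreal eigenvalues. Thus each $E_i$ is an orthogonal sum of $S$-invariant planes.

(S2) $\pi_{E_i}G\pi_{E_i}=\pi_{E_i}$, and $\|\pi_EQ\pi_{E'}\|_2^2=4\beta^2/m$ for all invariant planes $E\subset E_i$, $E'\subset E_{i+1}$.

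(S3) $\Omega_i=-\Omega_i$, $O^T\Omega_i=\Omega_{i+1}$, and the average of $\omega\omega^T$ over $\Omega_i$ is $\pi_{E_i}/m$.

Let $V$ be a finite set and let $\mathcal L\subset\mathbf R^{V\times\{1,\dots,d\}}$ be a subspace with orthoprojector $\Pi$. Vectors $x$ of the ambient space have blocks $x_v\in\mathbf R^d$ and coordinates $x_\alpha$, $\alpha=(v,a)$. We call $x$ a *labelling* if each block is a standard basis vector. We say that $\mathcal L$ is *of graph type* if $\mathcal L=\{(U_vy)_{v\in V}:y\in\mathbf R^d\}$ with orthogonal matrices $U_v$. We say that $\mathcal L$ is *$\eta$-flat* if
$$\sum_v\|x_v\|_\infty^2\le\eta\|x\|_2^2\qquad\forall x\in\mathcal L.$$

The states of our system are the pairs $(v,\omega)$, where $v\in V$ and $\omega=(\omega_1,\dots,\omega_d)\in\Omega_1^d\cup\dots\cup\Omega_r^d$. Let $n$ be their number. Let $J_{v,a}$ be the $n\times k$ matrix whose row $(v,\omega)$ is $(m/|\Omega_1|^d)^{1/2}\omega_a^T$ and whose rows $(v',\omega)$, $v'\neq v$, vanish. By (S3), $J_\alpha^TJ_\alpha=I$ and $J_\alpha^TJ_{\alpha'}=0$ for $\alpha\ne\alpha'$. Put
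$$A_0=\sum_{\alpha,\alpha'}\Pi_{\alpha\alpha'}J_\alpha SJ_{\alpha'}^T.$$
For each state $(v,\omega)$ and each $\varepsilon\in\{\pm1\}^d$, let the matrix $C_0$ have the entry $2^{-d}$ in row $(v,\omega)$ and column $(v,\omega')$, where $\omega'_a=\varepsilon_aO^T\omega_a$. All other entries are zero. The matrix $C_0$ is doubly stochastic, so $\|\Delta\|\le1$ whenever $|\Delta|\le C_0$ entrywise.

Given $\sigma>1$ and $\delta\in(0,1)$, let $\mathcal U_\rho$ be the interval matrix with
$$A^*=(1-\delta)A_0,\qquad C=\lambda C_0,\qquad\lambda=\sigma\delta/\beta.$$
We compare it with the two $k\times k$ matrices
$$B_\pm=(1-\delta)S\pm\lambda O.$$

**THEOREM 3.1.** *Fix a seed and $\sigma,\tau>1$ with $\sigma\tau<\vartheta(2m)$. There exist rational $\delta,\eta,\gamma\in(0,1)$ such that the following holds for all $V,d,\mathcal L$.*

(i) *If $\mathcal L$ is $\eta$-flat, then $\mathcal M[I,A]\preceq-\gamma I$ for all $A\in\mathcal U_\tau$.*

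(ii) *If $\mathcal L$ contains a labelling, there are $A_\pm\in\mathcal U_1$ and an $n\times k$ matrix $J$ of rank $k$ with $J^TA_\pm=B_\pm J^T$. In particular, the eigenvalues of $B_\pm$ are eigenvalues of $A_\pm$, and a common certificate $X$ for $A_\pm$ yields the common certificate $J^TXJ$ for $B_\pm$.*

(iii) *If $\mathcal L$ is of graph type and $(\mathcal{II}[1])$ is solvable, then $B_+$ and $B_-$ have a common certificate.*

*Items* (ii) *and* (iii) *remain true when $(P,Q)$ is replaced by any other pair.*

*Proof.* (i): Write $A=(1-\delta)A_0+\tau\lambda\Delta$ with $|\Delta|\le C_0$. Then
$$F(I,A;\Xi)=F(I,A_0;\Xi)+2\delta\Psi(\Xi),\qquad\Psi(\Xi)=\operatorname{Tr}(\Xi^TA_0\Xi Q^T)-\frac{\sigma\tau}\beta\operatorname{Tr}(\Xi^T\Delta\Xi Q^T).$$

$1^0$. The matrix $A_0A_0^T=\sum\Pi_{\alpha\alpha'}J_\alpha J_{\alpha'}^T$ is an orthoprojector. By (10), the form $F(I,A_0;\cdot)$ is nonnegative. Its kernel $\mathcal K$ consists of the matrices $\Xi=\sum_\alpha J_\alpha x_\alpha$ in which the $k\times k$ matrices $x_\alpha$ commute with $S$, and each of the $k^2$ scalar arrays $((x_\alpha)_{ij})_\alpha$ belongs to $\mathcal L$.

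Moreover, $A_0$ is orthogonally similar to a direct sum of copies of $S$ and a zero matrix. Hence the nonzero eigenvalues of the form are at least some $\gamma_0>0$ depending only on the seed.

By (S1), a matrix commuting with $S$ acts on each invariant plane as a multiple of a rotation. Thus $x_\alpha^Tx_\alpha$ is scalar on each plane, and (S2) gives
$$\operatorname{Tr}(\Xi^TA_0\Xi Q^T)=\sum_\alpha\operatorname{Tr}(x_\alpha^Tx_\alpha G)=\|\Xi\|_2^2\qquad\forall\,\Xi\in\mathcal K.\tag{11}$$

$2^0$. The second term of $\Psi$ is controlled by the following estimate.

**LEMMA 3.2.** *For every $\epsilon'>0$ there is $\kappa>0$, depending only on $\epsilon'$ and the seed, with the following property. Let $x_1,\dots,x_d$ commute with $S$, and put*
$$\xi_i=\sqrt m\sum_ax_a^T\omega_a,\qquad\xi_i'=\sqrt m\sum_a\varepsilon_ax_a^TO^T\omega_a,$$
*where $\omega_a\in\Omega_i$ and $\varepsilon_a\in\{\pm1\}$ are independent and uniform. Then*
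$$\sum_{i=1}^r\mathbf E|\xi_i^TQ\xi_i'|\le\Big(\frac\beta{\vartheta(2m)}+\epsilon'\Big)\sum_a\|x_a\|_2^2+\frac{\|Q\|}\kappa\max_a\|x_a\|_2^2.\tag{12}$$

*Proof.* Normalize so that $\sum_a\|x_a\|_2^2=1$. The vectors $\xi_i,\xi'_i$ are centered and uncorrelated, with covariances $\Sigma_i$ and $\Sigma_{i+1}$, where $\Sigma_i=\sum_ax_a^T\pi_{E_i}x_a$. The traces $t_i$ of the $\Sigma_i$ sum to 1, so $\sum_i\sqrt{t_it_{i+1}}\le1$. In particular, the left-hand side of (12) never exceeds $\|Q\|$.

Suppose first that $\xi_i,\xi_i'$ are replaced by jointly Gaussian vectors with the same covariances. These are independent. The matrix $\Sigma_i$ is supported on $E_i$ and scalar on each invariant plane. By (S2), the matrix $T=\Sigma_i^{1/2}Q\Sigma_{i+1}^{1/2}$ has rank at most $m$ and satisfies $\|T\|_2^2=\beta^2t_it_{i+1}/m$. If $s_1,\dots,s_m$ are its leading singular values, the expectation in question equals
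$$\sqrt{2/\pi}\;\mathbf E\Big(\sum_js_j^2h_j^2\Big)^{1/2}.$$
This is a concave symmetric function of $(s_j^2)$. For a given sum, it is therefore largest when all $s_j$ are equal. By (3), it is at most $\sqrt m\,\|T\|_2/\vartheta(2m)=\beta\sqrt{t_it_{i+1}}/\vartheta(2m)$. So in the Gaussian case the left-hand side of (12) is at most $\beta/\vartheta(2m)$.

Now suppose that the actual left-hand side exceeds $\beta/\vartheta(2m)+\epsilon'$ along a sequence of normalized families with $\max_a\|x_a\|_2\to0$. Pass to a subsequence along which the $\Sigma_i$ converge. By the Lindeberg theorem, $(\xi_i,\xi_i')$ converges in law to a Gaussian pair of the kind just considered. The fourth moments are bounded, so the expectations converge as well, which is a contradiction. Hence there is $\kappa>0$ such that the left-hand side is at most $\beta/\vartheta(2m)+\epsilon'$ when $\max_a\|x_a\|_2^2\le\kappa$. In the remaining case, (12) follows from the bound $\|Q\|$. □

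$3^0$. Let $\Xi\in\mathcal K$ have rows $w_j^T$. Then $|\operatorname{Tr}(\Xi^T\Delta\Xi Q^T)|\le\sum_{j,j'}(C_0)_{jj'}|w_j^TQw_{j'}|$. The contribution of a given $v$ to this sum is exactly the left-hand side of (12) for the family $(x_{v,a})_a$. Flatness, applied to each of the $k^2$ scalar arrays, gives $\sum_v\max_a\|x_{v,a}\|_2^2\le\eta\|\Xi\|_2^2$. Together with (11), this yields
$$\Psi(\Xi)\ge\Big[1-\frac{\sigma\tau}{\vartheta(2m)}-\frac{\sigma\tau}\beta\Big(\epsilon'+\frac{\eta\|Q\|}\kappa\Big)\Big]\|\Xi\|_2^2.$$
Choose $\epsilon'$, and then $\eta$, so that the bracket is a positive number $2\gamma_1$.

On the whole space, the norm of $\Psi$ is at most $b=\|Q\|(1+\sigma\tau/\beta)$. Let the components of an arbitrary $\Xi$ in $\mathcal K$ and $\mathcal K^\perp$ have norms $s$ and $t$. Then
$$F(I,A;\Xi)\ge\gamma_0t^2+2\delta(2\gamma_1s^2-2bst-bt^2)\ge2\delta\gamma_1(s^2+t^2),$$
provided that $2\delta(\gamma_1+b+b^2/\gamma_1)\le\gamma_0$. This proves (i).

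(ii): Put $J(x)=\sum_\alpha x_\alpha J_\alpha$ for scalar arrays $x$. Let $\Delta_{v,a}$ be obtained from $C_0$ by keeping only the diagonal block of $v$ and multiplying each entry of this block by the corresponding sign $\varepsilon_a$. Since $\varepsilon_a\omega_a=O\omega_a'$, we have $\Delta_{v,a}^TJ_{v,a}=J_{v,a}O^T$. Consequently,
$$J(x)^TA_0=SJ(x)^T\ \text{ if }x\in\mathcal L,\qquad J(x)^T\Delta_{v,a}=OJ_{v,a}^T\ \text{ if }x_v=e_a.\tag{13}$$
For a labelling $x\in\mathcal L$ with $x_v=e_{a(v)}$, take $J=J(x)$ and $A_\pm=A^*\pm\lambda\sum_v\Delta_{v,a(v)}$. Then $J^TJ=|V|I$ and $J^TA_\pm=B_\pm J^T$. The claim about certificates follows from
$$(I\otimes J)^T\mathcal M[X,A_\pm](I\otimes J)=\mathcal M[J^TXJ,B_\pm].$$

(iii): The blocks of $\Pi$ are now $U_{v'}U_v^T/|V|$. The vector $x^{v,a}=|V|\,\Pi e_{v,a}\in\mathcal L$ has $e_a$ as its block $v$, and $\sum_ax^{v,a}(x^{v,a})^T=|V|\Pi$ for every $v$. Therefore the map
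$$\Phi(T)=\frac1{|V|}\sum_a\big(I\otimes J(x^{v,a})\big)^T\,T\,\big(I\otimes J(x^{v,a})\big)\tag{14}$$
does not depend on $v$. It preserves semidefiniteness and definiteness.

Let $X,\{X_\ell\}$ solve $(\mathcal{II}[1])$, and put $\bar X=\sum\Pi_{\alpha\alpha'}J_\alpha^TXJ_{\alpha'}\succ0$. By (13), $\Phi(\mathcal M[X,A^*])=\mathcal M[\bar X,(1-\delta)S]$. Let $Y_v$ be the sum of the $X_\ell$ over the uncertain entries in the block of $v$. Then $Y_v\succeq\pm\lambda\mathcal N[\Delta_{v,a}X]$ for every $a$. Using (14) with this same $v$, and then (13), we get
$$\Phi(Y_v)\succeq\pm\lambda\,\mathcal N\Big[O\sum_aJ_{v,a}^TX\,J(\Pi e_{v,a})\Big].$$
Summing over $v$ gives $\Phi(\sum_\ell X_\ell)\succeq\pm\lambda\mathcal N[O\bar X]$. Hence
$$\mathcal M[\bar X,B_\pm]\preceq\Phi\Big(\mathcal M[X,A^*]+\sum_\ell X_\ell\Big)\prec0.\qquad\square$$

### 3.2. Flat subspaces.

Encoding a constraint satisfaction problem by a subspace, and telling basis vectors from spread vectors by the central limit theorem, are ideas taken from [10] and [3]. The soundness statement of [3] concerns an average of first powers of block norms, which is insensitive to vectors concentrated on few blocks. We need squares, and we prove the required version directly. The argument is in the spirit of the repetition analyses in [8, 6].

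**PROPOSITION 3.3.** *Let $\eta\in(0,1)$.*

(i) *There exists an $\eta$-flat subspace of graph type.*

(ii) *For a suitable $d=d(\eta)$ it is NP-hard, given $V$ and a rational orthoprojector $\Pi$, to distinguish the case where $\mathcal L$ contains a labelling from the case where $\mathcal L$ is $\eta$-flat.*

*Proof.* (i): For a unit $y\in\mathbf R^d$ and a Haar distributed orthogonal $U$,
$$\mathbf E\|Uy\|_\infty^2\le(\mathbf E\|Uy\|_4^4)^{1/2}=\sqrt{3/(d+2)}.$$
Choose $d$ so that this is less than $\eta$. The functions $y\mapsto\|Uy\|_\infty^2$ are 2-Lipschitz on the sphere. The law of large numbers, applied on a fine finite net, shows that a large independent sample $(U_v)$ does the job with positive probability.

(ii): We use the following form of the PCP theorem [7]. Consider 3-CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some absolute $\nu>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\nu$ of the clauses.

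$1^0$. Let $\mathcal C$ be the set of clauses, and number the seven satisfying assignments of each clause. For $x\in\mathbf R^{\mathcal C\times\{1,\dots,7\}}$ put $s_c=\sum_ax_{c,a}$. For a variable $u$ of $c$, put $s_{c,u}=\sum_a\chi_{c,a}(u)x_{c,a}$, where $\chi_{c,a}(u)=\pm1$ is the value of $u$ in assignment $a$. Consider the equations
$$s_c-\frac1{|\mathcal C|}\sum_{c'}s_{c'}=0,\qquad s_{c,u}-s_{c',u}=0,$$
the latter taken once for each $u$ and each unordered pair of clauses containing $u$. Let $T$ be their matrix divided by 14. Its absolute row and column sums are at most 1, so $\|T\|\le1$.

For an integer $t$ to be chosen, let $V=\mathcal C^t$ and $d=7^t$. Let $T_i$ act as $T$ on the $i$th tensor factor, and let $\mathcal L=\bigcap_i\ker T_i$. For fixed $t$, the matrix $\Pi$ is computable in polynomial time. A satisfying assignment gives a labelling $x\in\ker T$, and then $x^{\otimes t}$ is a labelling in $\mathcal L$. From now on, assume that every assignment violates at least $\nu|\mathcal C|$ clauses.

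$2^0$. Suppose first that $x_c=w_ce_{a(c)}$ for all $c$. Let $\bar x_c=\bar we_{a(c)}$, where $\bar w$ is the mean of the $w_c$. The first group of equations gives $\|x-\bar x\|_2\le14\|Tx\|_2$, and hence $\|T\bar x\|_2\le15\|Tx\|_2$.

Give each variable its value in $a(c)$ for one of the clauses $c$ containing it. Every clause violated by this assignment disagrees with another clause on a common variable. So at least $\nu|\mathcal C|/2$ equations of the second group correspond to disagreements, and $\|T\bar x\|_2^2\ge\frac\nu{98}\|\bar x\|_2^2$. It follows that $\|x\|_2\le\kappa_0\|Tx\|_2$ with an absolute constant $\kappa_0$.

For a general $x$, let $x'$ retain one entry of largest modulus in each block. Then
$$\|x\|_2\le\kappa_0\|Tx\|_2+(\kappa_0+1)\|x-x'\|_2,\qquad\|x-x'\|_2^2\le\sum_c\sum_{a\ne a'}|x_{c,a}x_{c,a'}|.$$
Thus, with an absolute $\nu_1\in(0,1)$,
$$\nu_1\|x\|_2^2\le\|Tx\|_2^2+\sum_c\sum_{a\ne a'}|x_{c,a}x_{c,a'}|.\tag{15}$$

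$3^0$. For $x$ in the $t$-fold tensor product, put $[x]^2=\sum_{v\in V}\|x_v\|_1^2$. Apply (15) to all fibres in direction $i$ and sum over $i$. Two distinct labels of one block lie in a common fibre for at most one $i$. Therefore
$$t\nu_1\|x\|_2^2\le\sum_i\|T_ix\|_2^2+[x]^2.\tag{16}$$
The symmetric operator $\Theta_i=I-T_i^TT_i$ fixes $\mathcal L$ pointwise and satisfies $\|\Theta_ix\|_2^2\le\|x\|_2^2-\|T_ix\|_2^2$.

It also satisfies $[\Theta_ix]\le14[x]$. Indeed, sum the moduli of the entries in each $7\times7$ block of $I-T^TT$. The result is a symmetric $\mathcal C\times\mathcal C$ matrix with row sums at most 14. Applied in direction $i$ to the vector $(\|x_v\|_1)_v$, it majorizes $(\|(\Theta_ix)_v\|_1)_v$.

Now let $y\in\mathcal L$ satisfy $\sum_v\|y_v\|_\infty^2=1$. Let $x^0$ retain one entry of largest modulus in each block of $y$, so that $\|x^0\|_2=[x^0]=\langle x^0,y\rangle=1$. Put $x^{j+1}=\Theta_ix^j$, where $i$ maximizes $\|T_ix^j\|_2$. Then $\langle x^j,y\rangle=1$ for all $j$, and by (16)
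$$\|x^{j+1}\|_2^2\le(1-\nu_1)\|x^j\|_2^2+14^{2j}/t.$$
Hence $\|x^j\|_2^2\le(1-\nu_1)^j+j14^{2j}/t$. Choose $j$ and then $t$, depending only on $\eta$, so that the right-hand side is at most $\eta$. The Cauchy inequality gives $1\le\eta\|y\|_2^2$, so $\mathcal L$ is $\eta$-flat. □

### 3.3. Passing to rational data.

Suppose that the seed and $\sigma$ are algebraic and that $d$ is fixed. Then $A^*$ and $C$ can be approximated in polynomial time from $\Pi$. Fix a small rational $\epsilon_0>0$. Round the entries of $A^*$ to within $\epsilon_0/n$, and replace every entry of $C$ by a rational exceeding it by an amount between $\epsilon_0/n$ and $2\epsilon_0/n$.

The new set $\mathcal U_1$ contains the old one, so Theorem 3.1(ii) remains true. Every matrix of the new $\mathcal U_\tau$ is within operator distance $(1+2\tau)\epsilon_0$ of the old $\mathcal U_\tau$. Thus, for a small $\epsilon_0$ independent of $\mathcal L$, Theorem 3.1(i) remains true with $\gamma/2$ in place of $\gamma$. The same rounding can be performed after shifting $A^*$ by a fixed algebraic multiple of $I$.

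## 4. Application I: sectors.

We can now prove (B).

**THEOREM 4.1.** *Let $(P,Q)$ be the pair* (1) *and let $1<\tau<2$.*

(i) *There is an interval matrix with $0<\rho_*\le1$ and $R_*\ge\tau$. Hence the factor $\vartheta(4)=2$ in* (2) *is exact for every sector.*

(ii) *Let $\tan\theta$ be rational. For a suitable constant $\Lambda\geq1$, it is NP-hard to distinguish rational interval matrices for which some instance of $\mathcal U_1$ has an eigenvalue outside $\mathcal H$ from those for which $X=\Lambda I$ solves $(\mathcal I[\tau])$.*

*Consequently, unless* P = NP*, Theorem 2.1 fails with $\tau$ in place of $2+\epsilon$, even for one fixed sector with rational $\tan\theta$.*

*Proof.* The matrix $Q$ in (1) is the rotation by $\varphi=\frac\pi2-\theta$. Choose a rational $\sigma\in(1,2/\tau)$ and a rational multiple $\psi$ of $\pi$ with $\sigma\cos(\psi-\varphi)\ge1$. Take
$$r=1,\qquad k=m=2,\qquad\beta=1,\qquad G=I,\qquad S=Q.$$
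Let $O$ be the rotation by $\psi$. Let $\Omega_1$ be the vertex set of an $O$-invariant regular polygon inscribed in the unit circle, with an even number of vertices, at least four. This is a seed.

The pair (8) is $(-2I,Q)$. Since $Q+Q^T=2\sin\theta\,I$, the shift $A\mapsto A-I/\sin\theta$ transforms its region and its systems $(\mathcal I[\rho])$, $(\mathcal{II}[\rho])$ into those of (1). We may therefore work with $(-2I,Q)$, whose region is $\{z:\operatorname{Re}(ze^{\pm\mathrm i\varphi})<1\}$.

The matrix $B_+$ has the eigenvalue $z=(1-\delta)e^{\mathrm i\varphi}+\sigma\delta e^{\mathrm i\psi}$, and
$$\operatorname{Re}(ze^{-\mathrm i\varphi})=1-\delta+\sigma\delta\cos(\psi-\varphi)\ge1.$$
So $z$ lies outside the region, and $B_+$ has no certificate.

For (i), apply Theorem 3.1(i),(iii) to the subspace of Proposition 3.3(i). Positivity of $\rho_*$ follows from (2). For (ii), apply Theorem 3.1(i),(ii) to the subspaces of Proposition 3.3(ii), shift, and round as in Section 3.3.

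Finally, $Q/\cos\theta$ is a rational description of the same sector. Run an algorithm as in Theorem 2.1, with factor $\tau$, at $\rho=1$ and $M=\lceil\Lambda n\rceil$. In the first case of (ii), outcome (a) is impossible. In the second case, outcome (b) is impossible. The algorithm would thus distinguish the two cases. □

## 5. Application II: regions of high order.

The precise form of (C) is as follows.

**THEOREM 5.1.** *Let $k$ be a positive multiple of 4, let $1<\tau<\vartheta(k)$ and let $\epsilon\in(0,1)$. There is a rational pair $(P,Q)$ of order $k$ with*
$$\{|z|\le1-\epsilon\}\subset\mathcal H\subset\{|z|<1+\epsilon\}\tag{17}$$
*and the following properties.*

(i) *There is an interval matrix with $0<\rho_*\le1$ and $R_*\ge\tau$.*

(ii) *For a suitable constant $\Lambda\geq1$, it is NP-hard to distinguish rational interval matrices for which $(\mathcal I[1])$ is unsolvable from those for which $X=\Lambda I$ solves $(\mathcal I[\tau])$.*

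*In particular, the supremum of $R_*/\rho_*$ over all pairs of order $k$ and all interval plants with $0<\rho_*<\infty$ satisfies*
$$\frac{\sqrt{\pi k}}2\le\vartheta(k)\le\sup\frac{R_*}{\rho_*}\le\vartheta(2k)\le\sqrt2\,\vartheta(k).\tag{18}$$

*Proof.* $1^0$. Write $k=4s$ and take $r=2$, $m=2s$. Let $E_1,E_2$ be two copies of $\mathbf C^s$, regarded as real spaces. Let $W$ be the unitary $s\times s$ Fourier matrix and let $\Upsilon=\operatorname{Diag}\{e^{2\pi\mathrm ij/s}\}_{j=0}^{s-1}$. Choose roots of unity $\zeta_1,\zeta_2$ such that the four numbers $\zeta_1^{\pm s},\zeta_2^{\pm s}$ are distinct and $\zeta_1\Upsilon W-\zeta_2W\Upsilon$ is nonsingular. This is possible because the conditions define an open dense subset of the torus. For a rational $\beta\in(0,1)$, put
$$S(y_1,y_2)=(\zeta_1\Upsilon y_1,\zeta_2\Upsilon y_2),\qquad H(y_1,y_2)=(Wy_2,W^*y_1),$$
$$G=I+\beta H,\qquad O=HS.$$
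As a real matrix, $H$ is symmetric and orthogonal, so $G\succ0$.

Condition (S1) holds by the choice of $\zeta_1,\zeta_2$, and the invariant planes are the complex coordinate lines. Condition (S2) holds because all entries of $W$ have modulus $s^{-1/2}$. For (S3), let $N$ be a multiple of $4s$ with $\zeta_1^N=\zeta_2^N=1$, and put
$$\Omega_1=\{\zeta e_j\in E_1:\zeta^N=1,\ 0\le j<s\},\qquad\Omega_2=O^T\Omega_1.$$
On $E_1$ we have $(O^T)^2=\bar\zeta_1\bar\zeta_2\Upsilon^*(W\Upsilon^*W^*)$, and $W\Upsilon^*W^*$ is a permutation matrix. Hence $O^T\Omega_2=\Omega_1$. The other requirements of (S3) are immediate, so we have a seed.

$2^0$. To choose $\beta$, consider the pair (8) at the limiting value $\beta=1$. Here $\ker G=\{(-Wy,y)\}$. Such a vector is mapped into $\ker G$ by $S$ only if $(\zeta_1\Upsilon W-\zeta_2W\Upsilon)y=0$. Hence $-f(0)=G+S^TGS\succ0$. By (9), $-f(z)$ is positive semidefinite and singular when $|z|=1$. As $f$ is affine, it is negative definite for $|z|<1$ and has a positive eigenvalue for $|z|>1$.

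By compactness of the circles $|z|=1\pm\epsilon$ and convexity of LMI regions, (17) holds for all pairs in an open neighbourhood of this one. Fix $\beta<1$ for which the pair (8) lies in that neighbourhood.

$3^0$. Choose a rational $\sigma>1$ with $\sigma\tau<\vartheta(k)=\vartheta(2m)$, and take $\delta,\eta,\gamma$ from Theorem 3.1. We show that $B_\pm$ have no common certificate. Let $\Gamma(y_1,y_2)=(y_1,-y_2)$, so that $\Gamma B_-\Gamma=B_+$. For $X\succ0$, the matrix $X'=X+\Gamma X\Gamma$ is block-diagonal, and
$$F(X,B_+;I)+F(X,B_-;\Gamma)=F(X',B_+;I)=\operatorname{Tr}\big(X'[G+S^TGS-2S^TGB_+]\big).$$
We have $S^TGB_+=(1-\delta)S^TGS+\lambda S^T(H+\beta I)S$. Both diagonal blocks of the matrix in brackets therefore equal $2(\delta-\lambda\beta)I=-2\delta(\sigma-1)I$. Thus
$$F(X,B_+;I)+F(X,B_-;\Gamma)=-4\delta(\sigma-1)\operatorname{Tr}X.\tag{19}$$
For a common certificate, the left-hand side would be positive.

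$4^0$. Replace $(P,Q)$ by a nearby rational pair, leaving the interval matrices and $B_\pm$ unchanged. If the new pair is close enough, three things hold. First, (17) persists. Second, the left-hand side of (19) changes by an arbitrarily small multiple of $\operatorname{Tr}X$, so it remains negative for all $X\succ0$. Third, Theorem 3.1(i) and its rounded version remain true with $\gamma/4$ in place of $\gamma$, since the norms of the matrices in $\mathcal U_\tau$ are bounded independently of $\mathcal L$.

Now (i) follows from Theorem 3.1(i),(iii), Proposition 3.3(i) and (2). Item (ii) follows from Theorem 3.1(i),(ii), Proposition 3.3(ii) and Section 3.3. Relation (18) follows from (i), (2) and (4). □

**REMARK 5.1.** Since $\vartheta(8)=\frac83>2$, Theorem 5.1(ii) shows that, unless P = NP, the algorithm of Theorem 2.1 cannot be required to return a solution of $(\mathcal I[\rho])$ together with its feedback, already for $k=8$ and small $\epsilon$. Two questions remain open. We do not know where the supremum in (18) lies between $\vartheta(k)$ and $\vartheta(2k)$. Nor do we know whether the guarantee of Theorem 2.1 can be achieved by a single system of LMI's of polynomial size.
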